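# How Shallow Can Exploration Be? Last-Layer UCB Needs Width $\sqrt K$, Posterior Sampling Needs Width Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandit algorithms that fit the rewards of $K$ arms with a deep network and explore through a last layer of width $d$. We grant the network a perfect fit and ask how large $d$ must be for $\tilde O(\sqrt T)$ regret. If $K>d(d+1)$, we prove that an upper confidence bound (UCB) on the last layer has regret $\Omega(T^{2/3})$. This holds for every stable, nondegenerate representation and every data-dependent exploration parameter. With the usual parameter, the regret is $\Omega(T/\log T)$. The threshold is sharp up to a constant, since UCB attains $\tilde O(\sqrt T)$ regret on an explicit last layer of width below $8\sqrt K$. Posterior sampling attains this rate with $d=2$, for every $K$.

## 1 Introduction

A bandit algorithm has to estimate rewards and decide which estimates to distrust. In linear bandits, one design matrix serves both purposes (Abbasi-Yadkori et al., 2011). NeuralUCB (Zhou et al., 2020) extends this approach to neural networks, at the price of a matrix indexed by all the weights.

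Shallow exploration is the cheap alternative: train the whole network, but measure uncertainty only in the last layer. Neural-Linear (Riquelme et al., 2018) samples from a last-layer posterior. Neural-LinUCB (Xu et al., 2020) adds a last-layer bonus instead. Xu et al. state a regret bound with leading term $\tilde O(d\sqrt T)$, in which the number of arms enters only through logarithms, and they regard the two algorithms as instances of one scheme.

In this paper, we determine how far such a guarantee can extend. A wide network can fit $K$ unrelated rewards, while its bonus is a function of a single $d\times d$ matrix. We remove approximation and optimization error from the problem, so that only this mismatch remains.

**Contributions.**

- We show that for $K>d(d+1)$, no tuning of last-layer UCB achieves regret below order $T^{2/3}$. The bound allows the features to move during training. It applies to every rule that avoids arms dominated in both estimate and bonus, and the exponent $2/3$ is optimal for this class.
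- We construct features of dimension $d<8\sqrt K$ on which UCB with a constant exploration parameter has $\tilde O(\sqrt T)$ regret on every instance.
- We prove that posterior sampling has $\tilde O(\sqrt T)$ regret with $d=2$. On the same features, the two forms of shallow exploration therefore have different regret exponents.

The lower bound rests on a geometric fact. Among more than $d(d+1)$ vectors in $\mathbb R^d$ that are distinct up to sign, one lies strictly inside the Löwner ellipsoid of some of the others.

### 1.1 Additional related work

Bui et al. (2024) and Oh et al. (2025) extend the upper bound of Xu et al. to variance-aware and dueling bandits. Deb et al. (2023) show that the bounds for NeuralUCB and its Thompson sampling variant can be vacuous. Wilson et al. (2026) find last-layer uncertainty comparable to full-network uncertainty in supervised learning. We know of no earlier lower bound on the last-layer width needed for $\sqrt T$ regret.

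Known failures of LinUCB concern instance-dependent constants (Lattimore and Szepesvári, 2017), misspecified means (Lattimore et al., 2020), or a small exploration parameter (Ben Yahmed et al., 2026). Here the means are fitted exactly and the parameter is unrestricted.

The work closest in technique is Liu et al. (2026), who show that the allocation of LinUCB approaches a D-optimal design when gaps are small. Our Lemma A.3 is of the same kind, but permits moving features and a small fraction of arbitrary rounds. Its determinant potential goes back to Wynn (1970) and Khachiyan (1996). We also use the embedding of lines as traceless matrices from Conway et al. (1996). The trade-off that produces the exponent $2/3$ is familiar from exploration-separated algorithms (Babaioff et al., 2009).

**Notation.** We write $[K]=\{1,\dots,K\}$, $\|x\|_A=\sqrt{x^\top Ax}$ and $\iota=\log(2KT)$. Unmarked norms are Euclidean or operator norms. Asymptotic notation for regret refers to $T\to\infty$, and $\tilde O$ hides logarithms of $T$.

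## 2 Preliminaries

### 2.1 Bandits with a fixed set of arms

The same $K\ge2$ arms are offered in every round, which is a special case of the contextual problem. The rewards of arm $a$ are i.i.d. in $[0,1]$ with mean $r(a)$, independently across arms. Let $r^*=\max_ar(a)$ and $\Delta_a=r^*-r(a)$. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\Delta_{a_t}.$$
As in Xu et al. (2020), we condition on the initialization of the network.

After $t$ rounds, arm $a$ has been pulled $n_t(a)$ times and has sample mean $\hat r_t(a)$. We set $\hat r_t(a)=1/2$ when $n_t(a)=0$.

### 2.2 Löwner ellipsoids

We use the following theorem (John, 1948; Kiefer and Wolfowitz, 1960). Let a finite family $\{\phi_b\}_{b\in U}$ span a space $V$ of dimension $n\ge1$. Then there are a positive definite operator $Q_U$ on $V$ and a probability vector $p$ such that
$$Q_U^{-1}=n\sum_{b\in U}p_b\phi_b\phi_b^\top,\qquad \|\phi_b\|_{Q_U}\le1\ \text{ for all } b\in U,\tag{2.1}$$
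with equality whenever $p_b>0$. The unit ball of $Q_U$ is the Löwner ellipsoid, the centered ellipsoid of least volume containing the family.

## 3 Shallow Exploration with a Perfect Fit

Let $\phi_t(a)\in\mathbb R^d$ be the last-layer features used for exploration after round $t$. For $\lambda>0$, the design matrix and bonus of Neural-LinUCB are
$$A_t=\lambda I+\sum_{s=1}^t\phi_{s-1}(a_s)\phi_{s-1}(a_s)^\top,\qquad u_t(a)=\|\phi_t(a)\|_{A_t^{-1}}.$$
We call this matrix *stale*. We also allow the *refreshed* matrix, in which $\phi_t(a_s)$ replaces $\phi_{s-1}(a_s)$. Features are *frozen* if they do not depend on $t$.

A sufficiently expressive network that minimizes the squared loss outputs $\hat r_t(a)$ on every pulled arm. Accordingly, a *UCB rule* chooses, possibly after a fixed number of arbitrary rounds,
$$a_{t+1}\in\arg\max_a\{f_t(a)+\alpha_tu_t(a)\},\qquad\text{where }\ |f_t(a)-\hat r_t(a)|\le\tfrac12\tau_t\alpha_tu_t(a).\tag{3.1}$$
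Here $\alpha_t>0$ may depend on the data and on $T$, and $\tau_t\to0$ is a fixed sequence. The rule is *exact* if $f_t=\hat r_t$ and there are no arbitrary rounds.

More generally, we call a rule *optimistic* if, for all $t$ beyond a fixed time and all arms $b$,
$$\hat r_t(a_{t+1})\le\hat r_t(b)\quad\Longrightarrow\quad u_t(a_{t+1})\ge(1-\tau_t)\,u_t(b).\tag{3.2}$$
Every UCB rule is optimistic. So is every rule that maximizes a strictly increasing function of $(\hat r_t(a),u_t(a))$.

Finally, *posterior sampling* with scale $\alpha$ chooses
$$a_{t+1}\in\arg\max_a\{\hat r_t(a)+\alpha\langle\xi_t,\phi_t(a)\rangle\},\qquad\xi_t\sim N(0,A_t^{-1}).\tag{3.3}$$

**Comparison with Neural-LinUCB:** We keep its bonus, design matrix and selection rule, and replace its training loop by the fit condition in (3.1). Some replacement is needed. The symmetric initialization of Xu et al. makes all features zero, so the ridge estimates vanish and their training loss has zero gradient.

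**Comparison with Neural-Linear:** Rule (3.3) uses the last-layer Gaussian posterior covariance, inflated by $\alpha^2$ and centered at the fitted values.

## 4 Main Theory

A lower bound must restrict the features in some way, because the scalar feature $\phi_t(a)=(1+n_t(a))^{-1/2}$ reproduces a count-based bonus. We only require that training settles when the rewards are almost constant.

**Assumption 4.1.** The features are uniformly bounded. There are vectors $\bar\phi_1,\dots,\bar\phi_K$ spanning $\mathbb R^d$, no two equal up to sign, with the following property. For every $\eta>0$ there are $\rho>0$ and $t_\eta$ such that $\max_a\|\phi_t(a)-\bar\phi_a\|\le\eta$ whenever $t\ge t_\eta$ and the first $t$ rewards lie in $[\frac12-\rho,\frac12+\rho]$.

For example, take a network linearized at initialization, with a fixed head $\theta$ and a positive definite tangent kernel on the arms. Pull each arm once, and thereafter train by gradient descent to convergence. The weights are the interpolant of $\hat r_t$ nearest to the initialization, so the features are affine in $\hat r_t$. Assumption 4.1 then holds if the features at $\hat r_t\equiv1/2$ span $\mathbb R^d$ and are distinct up to sign.

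In this example, ridge regression on the refreshed features returns $\theta-\lambda A_t^{-1}\theta$. Its predictions are within $\sqrt\lambda\|\theta\|u_t(a)$ of $\hat r_t(a)$, so (3.1) holds for any fixed schedule $\alpha_t\to\infty$.

In the next theorem, $\lambda$, $\{\tau_t\}$, the number of arbitrary rounds and the quantities in Assumption 4.1 do not depend on $T$. The constants $c,c'>0$ may depend on them.

**Theorem 4.2.** Suppose Assumption 4.1 holds and $K>d(d+1)$. With either design matrix, the following hold for all sufficiently large $T$.

(a) Every optimistic rule has $R_T\ge cT^{2/3}$ on some instance.

(b) For any $\bar\alpha\ge1$, every UCB rule with $\max_{t\le T}\alpha_t\le\bar\alpha$ has $R_T\ge cT/(\bar\alpha\sqrt{\log T})$ on some instance.

(c) Suppose a UCB rule has $c_1\sqrt{\log t}\le\alpha_t\le c_2\sqrt{\log t}$ for $t\ge2$, with constants $c_1,c_2>0$. Then $R_T\ge c'T$ on an instance that does not depend on $T$ and has the same noise distribution on every arm. Here $c'$ also depends on $c_1,c_2$.

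**Remark 4.3.** The schedule of Xu et al. falls under (c) at a fixed confidence level. At level $1/T$, part (b) gives regret $\Omega(T/\log T)$. Thus even perfect training does not give their bonus a $\sqrt T$ guarantee for all $K$.

Their Theorem 4.4 concerns a different training loop and non-repeating contexts, so the statements are not formally comparable. We note, however, that its proof uses their Lemma A.5, which asserts $\|A_t^{-1}\sum_s\phi_s\zeta_s\|\le2d$ when $|\zeta_s|\le1$. This fails for $d=\lambda=1$, $\phi_s=t^{-1/2}$ and $\zeta_s=1$, where the left side is $\sqrt t/2$.

The next two theorems use frozen exploration features. The fitted values may come from trained units that do not enter the bonus. In both, $C$ is an absolute constant.

**Theorem 4.4.** For every $K$ there are frozen features of dimension $d<8\sqrt K$ such that exact UCB with $\lambda=1$ and $\alpha_t\equiv10^5d^{5/2}\iota$ satisfies, on every instance,
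$$R_T\le CK^{3/2}\sqrt{T\iota^3}.$$

**Theorem 4.5.** Let $d=2$ and $\phi(a)=(\cos\frac{\pi a}K,\sin\frac{\pi a}K)$. Posterior sampling with $\lambda=1$ and $\alpha=10^4K^3\sqrt\iota$ satisfies, on every instance,
$$R_T\le CK^4\sqrt{T\iota^3}.$$

**Corollary 4.6.** Let $K\ge3$. Consider the least $d$ for which some frozen features and some $\lambda$, both independent of $T$, permit worst-case regret $\tilde O(\sqrt T)$. For exact UCB, it lies between $\sqrt K-\frac12$ and $8\sqrt K$. For posterior sampling, it equals $2$.

**Remark 4.7.** The exponent in Theorem 4.2(a) is optimal. Take $K$ even and the features of Theorem 4.5. When $A_t$ is a multiple of $I$, all bonuses tie. After one more pull, the orthogonal arm has the largest bonus, and pulling it restores a multiple of $I$. Cycling through the orthogonal pairs is therefore optimistic.

Do this $n$ times, and then maximize $\hat r_t$, breaking ties by the bonus. By Hoeffding's inequality the regret is at most $Kn+2T\sqrt{\iota/n}+1$, which is $\tilde O(T^{2/3})$ for $n=\lceil T^{2/3}\rceil$.

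## 5 Conclusions

For fixed arms and a perfect fit, last-layer UCB needs width of order $\sqrt K$ to reach $\sqrt T$ regret, whereas posterior sampling needs width two. These results concern the exponent of $T$. The constants in the lower bound depend on the features, and we have not optimized the powers of $K$ in the upper bounds. We leave open how much width each method needs for the minimax rate $\sqrt{KT}$.

## A Proof of the Main Theory

We first state four lemmas, which are proved in Appendix B. The first finds an arm $h$ hidden inside the ellipsoid of a set $S$ of other arms.

**Lemma A.1.** Let $\bar\phi_1,\dots,\bar\phi_K$ span $\mathbb R^d$, with no two equal up to sign, and let $K>d(d+1)$. Then there are a set $S\subset[K]$, an arm $h\notin S$, a positive probability vector $p$ on $S$ and an invertible matrix $L$ such that the vectors $v_a=L\bar\phi_a$ satisfy
$$\|v_h\|<1,\qquad\|v_b\|=1\ \ (b\in S),\qquad\sum_{b\in S}p_bv_bv_b^\top=I/d.$$
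Moreover, the matrices $\{v_bv_b^\top\}_{b\in S}$ are linearly independent.

The second measures the growth of a determinant under a rank-one update.

**Lemma A.2.** Let $G>0$, $\beta\in(0,1]$ and $x^2\ge\beta d/G$. Then $G(1+x^2)^{1/d}-G\ge\beta-\log(1+x^2)$.

The third shows that following the bonus keeps $h$ hidden.

**Lemma A.3.** Suppose Assumption 4.1 holds, and take $S,h,p$ from Lemma A.1. There are $\eta,\rho,\delta\in(0,\frac12)$ and $t_0$ with the following property. Call round $s+1$ *regular* if
$$a_{s+1}\in S\cup\{h\}\quad\text{and}\quad u_s(a_{s+1})\ge(1-\eta)\max_{b\in S}u_s(b).$$
Suppose that $t\ge t_0$, the first $t$ rewards lie in $[\frac12-\rho,\frac12+\rho]$, and at most $\delta t$ of the first $t$ rounds are irregular. Then:

(i) $n_t(b)\ge p_bt/2$ for all $b\in S$;

(ii) if round $t+1$ is regular, then $a_{t+1}\ne h$.

The fourth is used in both upper bounds. Let $w_t(a)=\min\{1,\sqrt{\iota/n_t(a)}\}$. Let $\mathcal E$ be the event that $|\hat r_t(a)-r(a)|\le w_t(a)$ for all $a$ and all $t\le T$. Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le2KTe^{-2\iota}\le1/T$.

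For a parameter $P\ge1$, put $\epsilon_t=\sqrt{P\iota/t}$. Call a time $t\ge1$ *covered* if every arm with $\Delta_a\le3\epsilon_t$ has $w_t(a)\le\epsilon_t$. If $t$ is not covered, then some arm $a$ satisfies
$$\Delta_a\le3\epsilon_t,\qquad n_t(a)<t/P,\qquad t>P\iota.\tag{A.1}$$

**Lemma A.4.** On $\mathcal E$, if times $1,\dots,s$ are covered, then every arm $a$ satisfies
$$r^*-\tfrac32\Delta_a-\epsilon_s\le\hat r_s(a)\le r^*-\tfrac12\Delta_a+\epsilon_s.$$

### Proof of Theorem 4.2

Take $S,h,\eta,\rho,\delta,t_0$ from Lemma A.3, and call the arms outside $S\cup\{h\}$ *bad*. Choose $s_1$ beyond the arbitrary rounds, with $\tau_s\le\eta/2$ for all $s\ge s_1$.

**Part (a).** Let $N\ge\max\{t_0,s_1\}$ be a large integer and $M=\lceil3N/\delta\rceil$. Consider the following instance:

- arms in $S$ always pay $\frac12$;
- bad arms always pay $\frac12-\rho$;
- arm $h$ pays $\frac12\pm\rho$, where the signs are i.i.d. with mean $N^{-1/2}$.

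Then $h$ is optimal, and every other arm has gap at least $\rho N^{-1/2}$.

Let $Z_n$ be the sum of the first $n$ signs. Let $\mathcal F$ be the event that $Z_n\le0$ for all $N\le n\le M$, and put $H=4/\delta+4/\sqrt\delta$. By the central limit theorem, $\mathbb P(Z_N\le-H\sqrt N)$ has a positive limit as $N\to\infty$. By Kolmogorov's inequality, with probability at least $3/4$ and independently of $Z_N$,
$$\max_{N\le n\le M}(Z_n-Z_N)\le MN^{-1/2}+2\sqrt M\le H\sqrt N.$$
Hence $\mathbb P(\mathcal F)\ge c_0>0$ for all large $N$.

Suppose that $\mathcal F$ holds and bad arms are pulled at most $N$ times. We claim that $n_T(h)\le M$. Otherwise, let round $t+1$ be the $(M+1)$-st pull of $h$, so that $t\ge M$. By (3.2), a round up to $t+1$ can be irregular only if it is among the first $s_1$ rounds, pulls a bad arm, or is among the first $N$ pulls of $h$. There are at most $3N\le\delta t$ such rounds, and round $t+1$ is not one of them. This contradicts Lemma A.3(ii).

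Consequently, on $\mathcal F$,
$$\text{bad arms are pulled more than }N\text{ times},\quad\text{or}\quad\sum_{t\le T}\Delta_{a_t}\ge\rho N^{-1/2}(T-M).\tag{A.2}$$
The first alternative costs at least $\rho N$. Taking $N=\lceil T^{2/3}\rceil$ proves (a).

**Part (b).** For $0<x\le1$ and $t\ge2$,
$$\#\{s<t:u_s(a_{s+1})\ge x\}\le Cx^{-2}\log t.\tag{A.3}$$
For the stale matrix, this follows from $\sum_{s<t}\log(1+u_s(a_{s+1})^2)=\log(\det A_t/\det A_0)\le C\log t$. For the refreshed matrix, it follows from $u_s(a)^2\le1/n_s(a)$.

In the instance above, suppose a bad arm is pulled again at a round $s+1>s_1$. Comparing its index with that of an arm in $S$ gives $u_s(a_{s+1})\ge\rho/(2\bar\alpha)$. So for a large constant $C'$, the choice $N=\lceil C'\bar\alpha^2\log T\rceil$ excludes the first alternative in (A.2). If $N\le T^{2/3}$, the second alternative proves (b). Otherwise (b) follows from (a).

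**Part (c).** Let the noise of every arm be uniform on $[-\sigma,\sigma]$, where $\sigma\le\rho/3$. Let the means be $\frac12$ on $S$, $\frac12+\frac\sigma2$ at $h$, and $\frac12-2\sigma$ on bad arms. We choose $\sigma$ small first, and then an integer $t_1$ large.

Consider the event that the first $t_1$ rewards of $h$ are at most $\frac12$ and that, for all $b\in S$ and $n\ge1$, the mean of the first $n$ rewards of $b$ is within
$$3\sigma\sqrt{(\log n')/n'},\qquad n'=\max\{n,t_1\},$$
of $\frac12$. This event has positive probability. Indeed, for each $b$ it suffices that the first $t_1$ noise terms have size at most $\sigma/t_1$, and that the later terms up to each index $n$ have a sum of size at most $2\sigma\sqrt{n\log n}$. The latter fails with probability at most $\sum_{n>t_1}2n^{-2}<1$. We work on this event.

For $t_1$ large, arms in $S$ always have estimates at least $\frac12-\frac\sigma2$, while pulled bad arms have estimates at most $\frac12-\sigma$. As in (b), bad arms are pulled $O(\log^2t)$ times by round $t$. Choose $t_1\ge t_0$ so that this count plus $s_1$ is at most $\delta t$ for all $t\ge t_1$.

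By Assumption 4.1, after shrinking $\rho$ and enlarging $s_1$ at the outset, we have $\alpha_su_s(b)\ge c\sqrt{(\log s)/s}$ for $b\in S$ and $s\ge s_1$. Consider a time $s\ge s_1$ at which
$$n_s(h)\le t_1\quad\text{and}\quad\max\{n_s(b),t_1\}\ge p_bs/2\ \text{ for all }b\in S.\tag{A.4}$$
Then $\hat r_s(a)-\hat r_s(b)\le C\sigma\sqrt{(\log s)/s}$ for all $a\in S\cup\{h\}$ and $b\in S$. For small $\sigma$, this is at most $\frac\eta2\alpha_su_s(b)$. By (3.1), round $s+1$ is then regular unless it pulls a bad arm.

Condition (A.4) holds for all $s\le t_1$. Suppose $t\ge t_1$, that (A.4) holds before time $t$, and that $n_t(h)\le t_1$. Then Lemma A.3 applies at time $t$. Part (i) gives (A.4) at time $t$, and part (ii) then gives $a_{t+1}\ne h$. By induction, $h$ is never pulled after round $t_1$. The regret on this event is at least $\sigma(T-t_1)/2$. ∎

### Proof of Theorem 4.4

**The features.** When $n\ge4$ is a power of $4$, the space $\mathbb R^n$ has $n/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm n^{-1/2}$ (Cameron and Seidel, 1973; Calderbank et al., 1997). Take the least such $n\ge2\sqrt K$, and use one basis as the coordinate system.

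In every other basis, all entries are $\pm n^{-1/2}$. The first two rows of its matrix are orthogonal, so exactly half of its vectors have equal first and second coordinates. This gives $n^2/4\ge K$ unit vectors in a hyperplane of dimension $d=n-1$, where $3\le d<8\sqrt K$. Choose $K$ of them as features. They satisfy
$$\langle\phi(a),\phi(b)\rangle^2\le\frac1{d+1}\qquad(a\ne b).\tag{A.5}$$

**Regret while times are covered.** Work on $\mathcal E$ with $P=10^6d^4\iota$, so that $\epsilon_s/\alpha=0.01/\sqrt{ds}$. Write $x_s=u_s(a_{s+1})\le1$. Then
$$\sum_{s<T}x_s^2\le2\sum_{s<T}\log(1+x_s^2)=2\log\det A_T\le2d\iota.$$
Suppose all times before $t$ are covered. Lemma A.4 and the selection rule give, for $1\le s<t$ and every arm $b$,
$$\alpha u_s(b)+\tfrac12\Delta_{a_{s+1}}\le\alpha x_s+\tfrac32\Delta_b+2\epsilon_s.\tag{A.6}$$
Taking $b$ optimal yields $\Delta_{a_{s+1}}\le2\alpha x_s+4\epsilon_s$. Therefore
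$$\sum_{i\le t}\Delta_{a_i}^2\le1+16\alpha^2d\iota+32\sum_{1\le s<t}\epsilon_s^2\le18\alpha^2d\iota.\tag{A.7}$$
If all times up to $T$ are covered, Cauchy–Schwarz bounds the regret by $\alpha\sqrt{18d\iota T}$, which proves the theorem.

Suppose instead that $t\le T$ is the first uncovered time, and take $a$ from (A.1). Put $m=\lceil100d^2t/P\rceil$, so that $100d^2\iota\le m\le t/2$. We derive incompatible bounds on $\det A_t/\det A_m$.

**A neglected good arm forces fast growth.** For $m\le s<t$, we have $1+n_s(a)\le2t/P\le s/(50d^2)$. By (A.5),
$$u_s(a)^{-2}\le\phi(a)^\top A_s\phi(a)\le\frac s{50d^2}+\frac s{d+1}\le\frac s{d+0.9}.$$
Apply (A.6) with $b=a$, using $\Delta_a\le3\epsilon_s$. This gives $\sqrt s\,x_s\ge\sqrt{d+0.9}-0.065/\sqrt d$, and hence $x_s^2\ge(d+0.75)/s$. Since $s\ge100d^2$, we get $\log(1+x_s^2)\ge(d+\frac12)/s$. Summing,
$$\log\frac{\det A_t}{\det A_m}\ge\Big(d+\frac12\Big)\log\frac tm.\tag{A.8}$$

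**Earlier rounds rule out fast growth.** Let $G_s=t(\det A_s/\det A_t)^{1/d}$, so that $G_{s+1}=G_s(1+x_s^2)^{1/d}$. By the AM–GM inequality,
$$\frac{dt}{G_s}\le\operatorname{tr}(A_s^{-1}A_t)\le d+\sum_{i\le t}u_s(a_i)^2.$$
Bound each $u_s(a_i)$ by (A.6), and apply Minkowski's inequality and (A.7). For $1\le s<m$, this gives
$$x_s\ge\sqrt{\frac d{G_s}}-8\sqrt{\frac{d\iota}t}-\frac{0.02}{\sqrt{ds}}\ge\sqrt{\frac d{G_s}}-\frac{0.1}{\sqrt{ds}},$$
where the last step uses $s\le100d^2t/P$. In particular, $x_s^2\ge(1-0.2/d)\,d/G_s$ whenever $G_s\le s$.

Let $s_0$ be the last time in $[1,m]$ with $G_{s_0}\ge s_0-1$. For $s_0\le s<m$, we have $G_s\le G_{s+1}<s$, so Lemma A.2 applies. Summing it,
$$G_m\ge(1-0.2/d)\,m-1-d\iota\ge(1-0.25/d)\,m.$$
Thus $\log(\det A_t/\det A_m)=d\log(t/G_m)\le d\log(t/m)+0.3$. Together with (A.8), this gives $\log(t/m)\le0.6$, contradicting $t\ge2m$. ∎

### Proof of Theorem 4.5

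Take $P=10^4K^2$, so that $\epsilon_s/\alpha=0.01/(K^2\sqrt s)$. Let $\pi_s(b)$ be the probability that $a_{s+1}=b$, given the first $s$ rounds. For every real $z$, the process $\exp\big(zn_t(b)-(e^z-1)\sum_{s<t}\pi_s(b)\big)$ is a supermartingale. We use $z=0.1$, $z=-1$ and the $\chi_2^2$ tail bound. With probability at least $1-3/T$, the event $\mathcal E$ holds and, for all $b$ and $t\le T$,
$$0.63\sum_{s<t}\pi_s(b)-2\iota\le n_t(b)\le1.06\sum_{s<t}\pi_s(b)+20\iota,\qquad\|\xi_t\|_{A_t}\le2\sqrt\iota.\tag{A.9}$$
Work on this event.

Suppose $t\le T$ is the first uncovered time, and take $a$ from (A.1). For $1\le s<t$, Lemma A.4 gives $\hat r_s(b)-\hat r_s(a)\le6.5\epsilon_s$ for all $b$. Also $A_s\preceq2sI$.

**The design matrix is well conditioned.** For $b\ne a$, we have $\|\phi(a)-\phi(b)\|\ge2/K$. The centered Gaussian $\langle\xi_s,\phi(a)-\phi(b)\rangle$ therefore has standard deviation at least $\sqrt2/(K\sqrt s)$. Arm $b$ can be chosen only if this variable is at most $0.065/(K^2\sqrt s)$. Hence $\pi_s(b)\le0.6$.

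Now let $t/2\le s<t$. By (A.9) and (A.1), every arm, including $a$, has been pulled at most $2s/3$ times. For any unit vector $e$, at most one arm has $|\langle e,\phi(b)\rangle|<\sin\frac\pi{2K}$, and $\sin\frac\pi{2K}\ge1/K$. Thus $A_s\succeq sI/(3K^2)$. Since $\operatorname{tr}A_s\ge s$, we get $\det A_s\ge s^2/(6K^2)$.

**Arm $a$ is pulled often.** Consider the vectors $\xi$ with $1\le\sqrt s\|\xi\|\le2$ whose angle to $\phi(a)$ is at most $\pi/(4K)$. For such $\xi$ and all $b\ne a$,
$$\alpha\langle\xi,\phi(a)-\phi(b)\rangle\ge\frac\alpha{\sqrt s}\Big(\cos\frac\pi{4K}-\cos\frac{3\pi}{4K}\Big)\ge\frac\alpha{K^2\sqrt s}=100\epsilon_s,$$
so $a$ is chosen. This region has area $3\pi/(4Ks)$, and the density of $\xi_s$ on it is at least $se^{-4}/(2\pi\sqrt6K)$. Hence $\pi_s(a)\ge1/(400K^2)$ for at least $t/3$ values of $s$. By (A.9),
$$n_t(a)\ge\frac t{2000K^2}-2\iota\ge\frac{3t}P,$$
which contradicts (A.1). So every time up to $T$ is covered.

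**Regret.** Let $a^*$ be optimal. For $s>P\iota$, coverage gives $u_s(a^*)^2\le1/n_s(a^*)\le P/s$. By Lemma A.4, the selection rule and (A.9),
$$\tfrac12\Delta_{a_{s+1}}\le2\epsilon_s+2\alpha\sqrt\iota\,\big(u_s(a_{s+1})+\sqrt{P/s}\big).$$
The earlier rounds cost at most $\min\{T,P\iota+1\}\le\sqrt{2P\iota T}$. Summing, with $\sum_{s<T}u_s(a_{s+1})^2\le4\iota$, completes the proof. ∎

### Proof of Corollary 4.6

The upper bounds are Theorems 4.4 and 4.5. For the lower bounds, let $\mathcal I_a$ be the instance in which arm $a$ is Bernoulli$(3/4)$ and all other arms pay $\frac12$. With probability $1/4$, the first reward of $a$ is zero.

Consider exact UCB with $K>d(d+1)$. If $\phi(a)=\pm\phi(b)$ for some $a\ne b$, the two bonuses always agree. On $\mathcal I_a$, arm $a$ is then never pulled after an initial zero, and the regret is linear. Otherwise, Theorem 4.2(a) applies in the span of the features. So $d(d+1)\ge K$ is necessary, which implies $d\ge\sqrt K-\frac12$.

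For posterior sampling with $d=1$, choose distinct arms with $\phi(b)\le\phi(a)\le\phi(b')$. On $\mathcal I_a$, after an initial zero, one of $b,b'$ always has a larger index than $a$. The regret is again linear. ∎

## B Proof of Technical Lemmas

### B.1 Proof of Lemma A.1

Call a set $U$ of arms with nonzero features *exposed* if $\|\bar\phi_b\|_{Q_W}=1$ for all $b\in W\subseteq U$. Let $\operatorname{rk}(U)$ be the dimension of the span of $\{\bar\phi_b\bar\phi_b^\top\}_{b\in U}$. We prove by induction on $|U|$ that every exposed set satisfies
$$|U|\le2\operatorname{rk}(U).\tag{B.1}$$

The empty case is trivial. Otherwise, work in the span of the features of $U$, of dimension $n$, in coordinates where $Q_U=I$. All these features are then unit vectors. If $n=1$, then $|U|=1$, so assume $n\ge2$.

Put $X_b=\bar\phi_b\bar\phi_b^\top$ and $Y_b=X_b-I/n\ne0$. Call $W\subseteq U$ *balanced* if $0$ lies in the convex hull of $\{Y_b\}_{b\in W}$. By (2.1), $U$ is balanced.

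**Step 1: if $W$ is not balanced and $\sum_{b\in W}c_bY_b=0$, then $\sum_bc_b=0$.** Otherwise, rescale so that $\sum_bc_b=1$. Then $\sum_bc_bX_b=I/n$, so the features of $W$ span the space. Since $U$ is exposed,
$$\operatorname{tr}Q_W=n\sum_bc_b\|\bar\phi_b\|_{Q_W}^2=n.$$
By (2.1), also $\operatorname{tr}Q_W^{-1}=n$. As $x+1/x\ge2$ with equality only at $x=1$, we get $Q_W=I$. Then (2.1) shows that $W$ is balanced, a contradiction.

**Step 2: no $Y_a$ is a nonnegative combination of the others.** Otherwise, Carathéodory's theorem gives $Y_a=\sum_{b\in W}c_bY_b$ with $a\notin W$, all $c_b>0$, and $\{Y_b\}_{b\in W}$ linearly independent. By this independence, $W\cup\{a\}$ is not balanced. Step 1 gives $\sum_bc_b=1$, so $X_a=\sum_bc_bX_b$. Since $X_a$ has rank one, $\bar\phi_b=\pm\bar\phi_a$ for every $b\in W$, which is excluded.

**Step 3: splitting $U$.** Let $U_0\ne\emptyset$ be the union of the supports of all nonnegative solutions of $\sum_bq_bY_b=0$, and let $U_1=U\setminus U_0$. Some solution is positive on all of $U_0$, so $\{Y_b\}_{b\in U_0}$ positively spans its linear span.

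Steinitz's theorem (see Davis, 1954) states that a positive spanning set of a $k$-dimensional space contains one with at most $2k$ elements. By Step 2, no element of $U_0$ can be removed. Since $Y_b$ is the traceless part of $X_b$, it follows that $|U_0|\le2\operatorname{rk}(U_0)$.

Next, suppose $Z=\sum_{b\in U_1}c_bX_b$ lies in the span of $\{X_b\}_{b\in U_0}$. Taking traceless parts and applying Carathéodory's theorem, we can write
$$\sum_{b\in U_1}c_bY_b=\sum_{b\in W}e_bY_b,$$
where $W\subseteq U_0$ may be empty, all $e_b>0$, and $\{Y_b\}_{b\in W}$ is linearly independent. The set $U_1\cup W$ is not balanced, because a nonnegative relation on it would be supported on $W$. Step 1 gives $\sum_bc_b=\sum_be_b\ge0$.

The same argument for $-Z$ gives $\sum_bc_b\le0$. So $\sum_bc_b=0$ and $W$ is empty, which means $Z=0$. Hence $\operatorname{rk}(U)=\operatorname{rk}(U_0)+\operatorname{rk}(U_1)$. The induction hypothesis for $U_1$ now proves (B.1).

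**Step 4: the hidden arm.** Since $2\operatorname{rk}([K])\le d(d+1)<K$, either some feature is zero or $[K]$ is not exposed. In both cases there are $h\in W\subseteq[K]$ with $\|\bar\phi_h\|_{Q_W}<1$. Let $V$ be the span of the features of $W$, of dimension $n$, and take $p$ from (2.1). Note that $p_h=0$.

Choose $d-n$ further arms whose features, together with $V$, span $\mathbb R^d$. Let $L$ map $(V,Q_W)$ isometrically onto the first $n$ coordinates, and map these further features to the remaining coordinate vectors. Give weight $np_b/d$ to each arm in the support of $p$, and weight $1/d$ to each further arm. This represents $I/d$ as required.

Finally, Carathéodory's theorem reduces the support to a set $S$ with linearly independent matrices. Taking traces shows that the weights still sum to one. ∎

### B.2 Proof of Lemma A.2

Let $y=\log(1+x^2)$. The left side is at least $Gy/d\ge\beta y/x^2$. Moreover, $y/x^2\ge1/(1+x^2)=e^{-y}\ge1-y$. ∎

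### B.3 Proof of Lemma A.3

Put $B_s=LA_sL^\top$ and $\psi_s(a)=L\phi_s(a)$, so that $u_s(a)=\|\psi_s(a)\|_{B_s^{-1}}$. We choose $\delta$, an auxiliary parameter $\gamma$, and $\eta$ sufficiently small, in this order. The constants $c,C$ below do not depend on these three.

Assumption 4.1 then provides $\rho$ and $s_0$ such that $\|\psi_s(a)-v_a\|\le\eta$ for all $a$ and $s_0\le s\le t$. We choose $t_0$ last.

**Step 1: at most $\delta t$ regular rounds $s+1\le t$ have $\lambda_{\min}(B_s)<\gamma t$.** For $s\ge s_0$, we have $\sum_{b\in S}p_b\psi_s(b)\psi_s(b)^\top\succeq(1/d-3\eta)I$. A regular round therefore satisfies
$$u_s(a_{s+1})^2\ge\frac{\operatorname{tr}B_s^{-1}}{2d}.\tag{B.2}$$

For the refreshed matrix, $u_s(a)^2\le1/n_s(a)$. If $\lambda_{\min}(B_s)<\gamma t$, then (B.2) forces $n_s(a_{s+1})\le2d\gamma t$. So there are at most $s_0+K(2d\gamma t+1)$ rounds in question.

For the stale matrix, the times $s<t$ with $\lambda_{\min}(B_s)<\gamma t$ form an initial interval. On this interval, $G_s=d(\det B_s)^{1/d}$ is nondecreasing and at most $C\gamma^{1/d}t$. By (B.2) and AM–GM, Lemma A.2 applies with $\beta=1/2$ in each regular round with $s\ge s_0$. The logarithmic terms sum to at most $C\log t$. So there are at most $s_0+C\gamma^{1/d}t+C\log t$ rounds in question.

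Both counts are at most $\delta t$ for small $\gamma$ and large $t_0$.

**Step 2: comparison with the limiting features.** Define
$$\bar B_s=\eta tI+\sum_{i\le s}v_{a_i}v_{a_i}^\top,\qquad\bar G_s=d(\det\bar B_s)^{1/d}.$$
For $t_0$ large, $\|B_s-\bar B_s\|\le C\eta t$ for all $s\le t$. Suppose $s_0\le s\le t$ and $\lambda_{\min}(B_s)\ge\gamma t$. Then $\bar B_s$ lies between $(1-C\eta/\gamma)B_s$ and $(1+C\eta/\gamma)B_s$, so every arm satisfies
$$\big|u_s(a)-\|v_a\|_{\bar B_s^{-1}}\big|\le C\eta\gamma^{-3/2}t^{-1/2}.$$
On the other hand, $\|v_b\|_{\bar B_s^{-1}}\ge ct^{-1/2}$ for $b\in S$. If round $s+1$ is also regular and $\eta$ is small, it follows that
$$\|v_{a_{s+1}}\|_{\bar B_s^{-1}}^2\ge(1-\delta)\max_{b\in S}\|v_b\|_{\bar B_s^{-1}}^2\ge(1-\delta)\frac{\operatorname{tr}\bar B_s^{-1}}d\ge(1-\delta)\frac d{\bar G_s}.\tag{B.3}$$

**Step 3: the design matrix is almost isotropic.** By Step 1, inequality (B.3) holds for at least $(1-3\delta)t$ times $s<t$. Lemma A.2 gives
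$$\bar G_t\ge(1-\delta)(1-3\delta)t-d\log(C/\eta)\ge(1-5\delta)t.$$
Arms outside $S\cup\{h\}$ are pulled only in irregular rounds. Hence
$$\bar G_t\le\operatorname{tr}\bar B_t\le(1+C\delta)t-(1-\|v_h\|^2)\,n_t(h).$$
Therefore $n_t(h)\le C\delta t$ and $\operatorname{tr}\bar B_t-\bar G_t\le C\delta t$.

Replacing the two extreme eigenvalues of $\bar B_t$ by their geometric mean and applying AM–GM shows that
$$\Big(\sqrt{\lambda_{\max}(\bar B_t)}-\sqrt{\lambda_{\min}(\bar B_t)}\Big)^2\le\operatorname{tr}\bar B_t-\bar G_t.$$
Since also $|\operatorname{tr}\bar B_t-t|\le C\delta t$, we obtain
$$\|\bar B_t/t-I/d\|\le C\sqrt\delta.\tag{B.4}$$

It follows that $\|\sum_{b\in S}(n_t(b)/t-p_b)v_bv_b^\top\|\le C\sqrt\delta$. These matrices are linearly independent, so (i) holds for small $\delta$.

By (B.4), we also have $\lambda_{\min}(B_t)\ge\gamma t$. If round $t+1$ is regular, (B.3) thus holds at $s=t$. Combined with (B.4), it gives $\|v_{a_{t+1}}\|^2\ge1-C\sqrt\delta>\|v_h\|^2$ for small $\delta$. This proves (ii). ∎

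### B.4 Proof of Lemma A.4

It suffices to show that $w_s(a)\le\max\{\epsilon_s,\Delta_a/2\}$. If $\Delta_a\le3\epsilon_s$, this holds because $s$ is covered. Otherwise, since $\epsilon_1\ge1$, there is a last time $j<s$ with $\Delta_a\le3\epsilon_j$. Then
$$w_s(a)\le w_j(a)\le\epsilon_j\le\sqrt2\,\epsilon_{j+1}<\Delta_a/2.\qquad∎$$
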